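\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sort}{sort}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bT}{\boldsymbol{T}}
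\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bzero}{\boldsymbol{0}}

\begin{document}

\begin{flushleft}
{\Large\textbf{A short proof of posterior contraction for nonparanormal
directed acyclic graphs under the rank likelihood}}

\medskip
Claude. Autonomous unpublished manuscript
\end{flushleft}

\section*{Abstract}
The rank likelihood allows a directed acyclic graph (DAG) to be learned from
non-Gaussian data without a model for the margins, but it has no closed form and
does not factor over observations. Nazari and Arashi state that the
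rank-likelihood posterior of their horseshoe model, NPN-DAG-HS, contracts in
operator norm at the rate $\sqrt{(s_0+p)\log p/n}$, where $p$ is the number of
nodes and $s_0$ the number of true edges. We give a short proof that needs no
tests, no entropy bound and no comparison of Hellinger distances. Its idea is
that the latent Gaussian sample drawn by the posterior has the same ranks as the
true one, and that two such samples must be close. The statement requires two
provisos, both used tacitly in the original argument: the parameters must be
standardized to unit variances, and $p$ must not grow extremely slowly
($\log n=O(\log p)$ is enough). We show that it is false if either is omitted.
With them the theorem holds under the original assumptions, including $p\gg n$,
and it follows from the sharper rate $\sqrt{(s_0+1)\log(np)/n}$. The same proof
covers the default graph prior, which the original argument excludes, whenever
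the stated rate tends to zero.

\paragraph*{Keywords:} Bartlett decomposition, Directed acyclic graph, Gaussian
copula, Order statistics, Posterior contraction, Rank likelihood

% ====================================================================
\section{Introduction}

Learning a dependence structure from many non-Gaussian variables is much easier
when the margins can be set aside. The nonparanormal family of
\citet{liu2009} permits this, and the rank likelihood of \citet{hoff2007} gives
it a Bayesian treatment in which only the ordering of each variable is used.
Posterior consistency under this likelihood is known in fixed dimension
\citep{murray2013,mulgrave2018}, through Doob's theorem, which gives no rate.
For Gaussian DAGs, posterior rates in growing dimension were obtained by
\citet{cao2019} and \citet{lee2019}. \citet{nazari2026a} bring the two lines
together in the NPN-DAG-HS model, and their Theorem~6.1 asserts contraction of
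the Cholesky parameters and the precision matrix, in operator norm, at the rate
\[
\epsilon_n=\sqrt{(s_0+p)\log p/n}.
\]
A companion paper \citep{nazari2026b} studies graph selection with plug-in normal
scores in place of the rank likelihood.

The argument of \citet{nazari2026a} is the only one for this theorem that we know
of. It applies the general theory of \citet{ghosal2007}, using horseshoe density
estimates, a sieve and its covering numbers, and then converts Hellinger distance
into operator norm. The conversion leaves two difficulties unresolved. It
identifies distances between laws of ranks with distances between Gaussian laws,
whereas data processing gives only an inequality, in the unhelpful direction. It
also needs a dimension-free Lipschitz constant for the Cholesky map in operator
norm, whereas that constant grows logarithmically with the dimension
\citep{edelman1995}.

We compare samples instead of distributions. A draw from the posterior comes with
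a latent Gaussian matrix $\bZ'$ that has the same ranks as the true latent matrix
$\bZ$. A sorted standard normal sample is nearly deterministic, so $\bZ$ and
$\bZ'$ are close in Frobenius norm on the columns that matter. Their sample
Cholesky factors are therefore close, and each is close to its population factor.
A two-line change of measure lets us make all calculations about $\bZ'$ under the
prior, where its rows are independent Gaussian vectors given the parameter.

This proves the contraction theorem (Corollary~\ref{cor:main}) and removes the
additive $p$ from its rate (Theorem~\ref{thm:main}). Two provisos must be added
to the printed statement. First, the parameters are those of the latent
\emph{correlation} matrix, as in Step~4 of the original proof. Second, $p$ may not
grow arbitrarily slowly. Steps~1 and~2 of the original proof need
$\log n=O(\log p)$, and we use a weaker condition.
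Proposition~\ref{prop:false} shows that the statement is false without either
proviso.

The ingredients of our proof are known. The closest is due to
\citet[Lemma~3.1]{zhao2026}, who controls the distance between a latent Gaussian
column and its normal scores by Gaussian concentration and an estimate of
\citet{bobkov2019}. That paper and \citet{karamikabir2026} use such comparisons
to analyse frequentist estimators. The change of measure is a form of Le Cam's
inequality \citep[see][Section~2.3]{kleijn2016}, and the stability of triangular
factors in Frobenius norm goes back to \citet{stewart1977} and \citet{sun1991}.
Our contribution is to apply these tools to the posterior's own latent sample, in
a way that needs no bound on the spectrum of the posterior draw.
Table~\ref{tab:position} compares the approaches.

\begin{table}[t]
\centering
\caption{Asymptotic results for rank-likelihood posteriors. The last two rows
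refer to the same prior.}
\label{tab:position}
\smallskip\small
\begin{tabular}{llll}
\toprule
Work & Dimension & Conclusion & Method\\
\midrule
\citet{murray2013} & fixed & consistency & Doob's theorem\\
\citet{mulgrave2018} & fixed & consistency & Doob's theorem\\
\citet{nazari2026a} & growing & $\sqrt{(s_0+p)\log p/n}$ & sieve, entropy, Hellinger distance\\
This paper & growing & $\sqrt{(s_0+1)\log(np)/n}$ & two samples with equal ranks\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.}
Sections~\ref{sec:prelim} and~\ref{sec:model} fix the notation and the model.
Section~\ref{sec:rank} gives the change of measure, Section~\ref{sec:theory} the
results, and Section~\ref{sec:disc} some open questions. All proofs are in
Appendix~\ref{app:proofs}.

% ====================================================================
\section{Preliminaries}\label{sec:prelim}

Throughout, $n\to\infty$, $p=p_n\to\infty$ and $\log p/n\to0$. The operator and
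Frobenius norms are $\|\cdot\|_\op$ and $\|\cdot\|_F$, and $\diag(\bA)$ is the
diagonal part of $\bA$. Constants implied by $\lesssim$ and $\asymp$ do not
depend on $n$, $p$ or $s_0$. For a set $J$ of nodes, $\bA_J$ consists of the
columns of $\bA$ in $J$, and $\bA_{JJ}$ is the principal submatrix. A subscript
$0$ marks true quantities.

\begin{definition}
A vector $\bX\in\R^p$ is \emph{nonparanormal} with correlation matrix $\bSigma$
if $(f_1(X_1),\dots,f_p(X_p))\sim\Ncal_p(\bzero,\bSigma)$ for some strictly
increasing functions $f_1,\dots,f_p$.
\end{definition}

We observe $n$ independent copies of such a vector, with correlation matrix
$\bSigma_0$. The transformed observations are the rows of the latent $n\times p$
matrix $\bZ$. The data and $\bZ$ have the same matrix $\bR$ of columnwise ranks,
and almost surely there are no ties.

A DAG compatible with the order $1,\dots,p$ is a subset $S$ of the $N=\binom p2$
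pairs $(u,v)$ with $u<v$. A Gaussian model on $S$ is given by
\begin{equation}\label{eq:sem}
Z_j=-\sum_{u:(u,j)\in S}L_{uj}Z_u+\varepsilon_j,
\qquad \varepsilon_j\sim\Ncal(0,D_{jj})\ \text{independently}.
\end{equation}
Its precision matrix is $\bOmega=\bL\bD^{-1}\bL^\top$, where $\bD$ is diagonal and
$\bL$ is unit upper triangular with off-diagonal support in $S$. Reversing the
labels gives the lower triangular convention and changes no norm. We write
$\theta=(S,\bL,\bD)$ and $s_0=|S_0|$.

% ====================================================================
\section{The NPN-DAG-HS model}\label{sec:model}

The prior $\Pi$ of \citet{nazari2026a} draws $\pi\sim\mathrm{Beta}(1,\beta_\pi)$
and includes each of the $N$ edges independently with probability $\pi$. It then
draws, independently at each level,
\[
D_{jj}\sim C_+(0,\tau_0),\qquad \tau_j,\lambda_{uj}\sim C_+(0,1),\qquad
L_{uj}\sim\Ncal(0,D_{jj}\tau_j^2\lambda_{uj}^2)\quad\text{for }(u,j)\in S.
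\]
Here $C_+(0,s)$ is the half-Cauchy law with scale $s$, and $\tau_0>0$ is fixed.
The hyperparameter $\beta_\pi$ is a function of $p$, with two calibrations:
\[
\text{\emph{sparse}: }\ \beta_\pi\asymp p^{2+\gamma}\ \text{ for a fixed }\gamma>0,
\qquad\qquad \text{\emph{default}: }\ \beta_\pi=p .
\]
Nazari and Arashi compute with the default calibration. For their contraction
theorem they adopt the sparse one, in Step~3 of its proof.

\subsection{Why standardize?}

Ranks carry no information about scale. The truth $\bSigma_0$ has unit diagonal,
but $\bOmega^{-1}$ under the prior does not. As in \citet{hoff2007}, we therefore
pass to the correlation matrix. With $\bDelta=\diag(\bOmega^{-1})^{1/2}$, put
\[
\bar\bL=\bDelta\bL\bDelta^{-1},\qquad \bar\bD=\bDelta^{-2}\bD,\qquad
\bar\bOmega=\bDelta\bOmega\bDelta=\bar\bL\bar\bD^{-1}\bar\bL^\top,\qquad
\bar\bSigma=\bar\bOmega^{-1}.
\]
This preserves the graph and leaves the true parameters unchanged.

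It is convenient to work with the \emph{root} $\bT=\bar\bD^{1/2}\bar\bL^{-1}$,
the upper triangular matrix with positive diagonal such that
$\bT^\top\bT=\bar\bSigma$. It determines the other parameters through
\begin{equation}\label{eq:root}
\bar\bL=\bT^{-1}\diag(\bT),\qquad \bar\bD=\diag(\bT)^2,\qquad
\bar\bOmega=\bT^{-1}\bT^{-\top}.
\end{equation}
If $J$ contains the endpoints of all edges of $S$, then $\bT$ agrees with the
identity outside $J\times J$, and $\bT_{JJ}$ is the root of $\bar\bSigma_{JJ}$.

% ====================================================================
\section{Rank likelihood and a change of measure}\label{sec:rank}

Let $Q$ be the joint law of $(\theta,\bZ')$, where $\theta\sim\Pi$ and, given
$\theta$, the $n$ rows of $\bZ'$ are independent $\Ncal_p(\bzero,\bar\bSigma)$
vectors. Let $P_\theta$ be the law of the ranks of $\bZ'$ given $\theta$. Rescaling
a column does not change its ranks, so $P_\theta(\bR)$ is the rank likelihood of
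the model~\eqref{eq:sem}. The posterior, extended to include the latent sample, is
thus
\[
\Pi(\,\cdot\mid\bR)=Q(\,\cdot\mid \bZ'\text{ has ranks }\bR).
\]
The conditioning event has positive probability. An event that is rare enough
under $Q$ is also rare under the posterior.

\begin{proposition}[Le Cam's inequality]\label{prop:lecam}
Let $\Pi(B)>0$, and suppose that for every $\theta\in B$ the law $P_\theta$ is
within total variation distance $\delta$ of the true law of $\bR$. Then every
event $E$ concerning $(\theta,\bZ')$ satisfies
\[
\E_0\,\Pi(E\mid\bR)\le\delta+Q(E)/\Pi(B).
\]
\end{proposition}

% ====================================================================
\section{Theoretical properties}\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}[Spectrum]\label{ass:spec}
The eigenvalues of $\bSigma_0$ lie in a fixed interval $[\nu,V]\subset(0,\infty)$.
\end{assumption}

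\begin{assumption}[Margins]\label{ass:marg}
The true transformations $f_{0,j}$ are strictly increasing.
\end{assumption}

\begin{assumption}[Sparsity]\label{ass:sparse}
$s_0=o(\sqrt{n/\log p})$.
\end{assumption}

\begin{assumption}[Order]\label{ass:order}
The true DAG is compatible with the known order $1,\dots,p$.
\end{assumption}

These are Assumptions~1--3 and~5 of \citet{nazari2026a}, without their smoothness
requirement on the margins. They imply that
\[
t_n:=(s_0+1)\log(np)=o(n).
\]

\subsection{Posterior contraction}

We measure the error by
\[
d(\theta)=\|\bar\bL-\bL_0\|_\op+\|\bar\bD-\bD_0\|_\op+\|\bar\bOmega-\bOmega_0\|_\op .
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:spec}--\ref{ass:order} hold, and consider either of the
following cases:
\begin{enumerate}
\item[(a)] the calibration is sparse, and $\rho_n=\sqrt{t_n/n}$;
\item[(b)] the calibration is the default, $p\log p/n\to0$, and
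$\rho_n=\sqrt{(t_n+p\log p)/n}$.
\end{enumerate}
Then there is a constant $M$ such that
$\E_0\,\Pi(d(\theta)>M\rho_n\mid\bR)\to0$.
\end{theorem}

In case (a) the dimension enters only through its logarithm. The reason is that an
isolated node has no free parameter after standardization. In both cases
$\rho_n\lesssim\epsilon_n$ as soon as
\begin{equation}\label{eq:regime}
(s_0+1)\log n\lesssim(s_0+p)\log p,
\end{equation}
and this holds in particular if $\log n=O(\log p)$. Markov's inequality then gives
the theorem of Nazari and Arashi.

\begin{corollary}[Contraction at the rate $\epsilon_n$]\label{cor:main}
In either case of Theorem~\ref{thm:main}, if~\eqref{eq:regime} holds, then for
some constant $M$
\[
\Pi\bigl(\|\bar\bL-\bL_0\|_\op+\|\bar\bD-\bD_0\|_\op>M\epsilon_n\bigm|\bR\bigr)
\xrightarrow{P_0}0,\qquad
\Pi\bigl(\|\bar\bOmega-\bOmega_0\|_\op>M\epsilon_n\bigm|\bR\bigr)\xrightarrow{P_0}0 .
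\]
\end{corollary}

The printed statement has neither the bars nor condition~\eqref{eq:regime}. The
next result, which is not used in the proof of Theorem~\ref{thm:main}, shows that
neither can be left out.

\begin{proposition}[Counterexamples]\label{prop:false}
Take either calibration.
\begin{enumerate}
\item[(i)] Let Assumptions~\ref{ass:spec}--\ref{ass:order} hold with
$t_n=o(\sqrt p)$, which is automatic if $p=n^2$. Then, for every $M$, the
unstandardized parameters satisfy
\[
\E_0\,\Pi(\|\bD-\bD_0\|_\op\le M\epsilon_n\mid\bR)\to0,\qquad
\E_0\,\Pi(\|\bOmega-\bOmega_0\|_\op\le M\epsilon_n\mid\bR)\to0 .
\]
\item[(ii)] There are a slowly growing sequence $p_n\to\infty$ and a fixed infinite
correlation matrix, with leading $p_n\times p_n$ block $\bSigma_0$, such that
Assumptions~\ref{ass:spec}--\ref{ass:order} hold with Gaussian margins and, along
a subsequence,
\[
\E_0\,\Pi(\|\bar\bL-\bL_0\|_\op\le M\epsilon_n\mid\bR)\to0\qquad\text{for every }M.
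\]
\end{enumerate}
\end{proposition}

Part (i) reflects the fact that the data cannot correct the heavy-tailed prior on
the scales. Part (ii) is an instance of the paradox of \citet{lindley1957}: when
$n$ is enormous relative to $p$, the posterior can miss an edge much larger than
$\epsilon_n$.

\begin{remark}[Scope]
Case (a) is the setting of the original theorem. Case (b) is an addition, and it
covers the default prior whenever $\epsilon_n\to0$. We make no claim about the
selection and Bernstein--von Mises theorems of \citet{nazari2026a}.
\end{remark}

% ====================================================================
\section{Discussion}\label{sec:disc}

Contraction under the rank likelihood can be proved without approximating that
likelihood, because the ranks nearly determine the standardized latent sample. The
prior enters only through Lemma~\ref{lem:prior}, which asks for some mass near the
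truth and, in case (a), little mass on large graphs. The pole and the tails of the
horseshoe density play no part.

Two questions remain. The first is the behaviour of the default prior when
$p\gtrsim n$. That prior expects about $p/2$ edges, so our reduction to a small set
of nodes is unavailable. The second is whether the method extends to graph
selection or to distributional limits, which call for finer control of the
likelihood than Proposition~\ref{prop:lecam} provides.

\appendix
% ====================================================================
\section{Proofs}\label{app:proofs}

We take $n$ large throughout. Besides Pinsker's inequality, we use three textbook
facts.
\begin{enumerate}
\item[(F1)] If $F$ is a $b$-Lipschitz function of a standard Gaussian vector, then
$\operatorname{Var}F\le b^2$ and $\Pr(F>\E F+b\sqrt{2x})\le e^{-x}$ for $x>0$
\citep[Theorems~3.20 and~5.6]{boucheron2013}.
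\item[(F2)] Let $\bG$ be $n\times k$ with independent standard normal entries,
$k\le n$. The upper triangular Cholesky factor of $\bG^\top\bG$ has independent
entries, standard normal above the diagonal and $\chi_{n-j+1}$ in position $(j,j)$.
This is Bartlett's decomposition \citep[Theorem~3.2.14]{muirhead1982}.
\item[(F3)] A $k\times k$ matrix with independent centred entries of sub-Gaussian
norm at most $b$ has operator norm at most $Cb(\sqrt k+\sqrt x)$ with probability
at least $1-2e^{-x}$, where $C$ is absolute
\citep[Theorem~4.4.5]{vershynin2018}.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:lecam}}

Since $0\le\Pi(E\mid\bR)\le1$, every $\theta\in B$ satisfies
$\E_0\Pi(E\mid\bR)\le\delta+\E_\theta\Pi(E\mid\bR)$. Average this over
$\Pi(\,\cdot\mid B)$ and use $\int\E_\theta\Pi(E\mid\bR)\,d\Pi(\theta)=Q(E)$.
\hfill$\Box$

\subsection{Lemmas for Theorem~\ref{thm:main}}

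The first lemma is the usual calculation for a sparsity prior
\citep[compare][]{castillo2012,nazari2026a}.

\begin{lemma}[Prior mass]\label{lem:prior}
Under Assumptions~\ref{ass:spec}--\ref{ass:order} and either calibration, there
are sets $B_n$ with $\Pi(B_n)\ge e^{-c_1t_n}$, for a constant $c_1>0$, to which
Proposition~\ref{prop:lecam} applies with $\delta=\delta_n\to0$. Moreover,
$\Pi(|S|\ge m)\le(p^2/\beta_\pi)^m$ for every integer $m\ge1$.
\end{lemma}

\begin{proof}
Let $J_0$ be the set of endpoints of true edges, so $|J_0|\le2s_0$. Let $B_n$ be the
event that $S=S_0$ and that $L_{uv}$, $(u,v)\in S_0$, and $D_{jj}$, $j\in J_0$, are
all within $1/n$ of their true values.

From $\bD_0=\bL_0^\top\bSigma_0\bL_0$ and $D_{0,jj}\le\Sigma_{0,jj}=1$ we get
$\nu\le D_{0,jj}\le1$ and $|L_{0,uv}|\le\nu^{-1/2}$. Restrict the at most $3s_0$
relevant scales $\tau_j,\lambda_{uj}$ to $[1,2]$. Each of the at most $3s_0$
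constrained coordinates then has a conditional density bounded below on its
interval. Hence $\Pi(B_n\mid S=S_0)\ge(c/n)^{3s_0}$ for a constant $c>0$. Also
\[
\Pi(S=S_0)=\frac{\beta_\pi\,s_0!}{\prod_{i=0}^{s_0}(\beta_\pi+N-i)}
\ge(\beta_\pi+N)^{-(s_0+1)},
\]
and $\log(\beta_\pi+N)\lesssim\log p$. This proves the bound on $\Pi(B_n)$.

For $\theta\in B_n$ the nodes outside $J_0$ are isolated, so we may reset their
variances to $1$ without changing $P_\theta$. The Kullback--Leibler divergence of
the model~\eqref{eq:sem} from the truth, for one latent observation, is then
\[
\frac12\sum_{j\in J_0}\Bigl\{\frac{D_{0,jj}}{D_{jj}}-1-\log\frac{D_{0,jj}}{D_{jj}}
+\frac{\bh_j^\top\bSigma_0\bh_j}{D_{jj}}\Bigr\}\lesssim\frac{s_0}{n^2},
\]
where $\bh_j$ is the $j$th column of $\bL-\bL_0$. By Pinsker's inequality, the laws
of $n$ latent observations are within total variation distance
$\delta_n\lesssim\sqrt{s_0/n}\to0$. So are the laws of their ranks.

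Finally, $\Pi(|S|\ge m)\le\binom Nm\E\pi^m\le\binom Nm m!\,\beta_\pi^{-m}
\le(p^2/\beta_\pi)^m$.
\end{proof}

Write $\sort(\bg)=(g_{(1)},\dots,g_{(n)})$ for the increasing rearrangement of
$\bg\in\R^n$. The next estimate is known \citep{bobkov2019}, and we include a short
proof.

\begin{lemma}[A sorted sample is nearly deterministic]\label{lem:sort}
There is a vector $\ba\in\R^n$ such that
$\E\|\sort(\bg)-\ba\|_2^2\lesssim\log\log n$ for $\bg\sim\Ncal_n(\bzero,\bI)$.
\end{lemma}

\begin{proof}
Let $h=\log\{\Phi/(1-\Phi)\}$, where $\Phi$ is the standard normal distribution
function. Mills' ratio gives $h'(y)\asymp1+|y|$. Integrating, we get
$1+|h(a)|\lesssim(1+|a|)^2$. We also get $|h(y)-h(a)|\gtrsim(1+|a|)|y-a|$, because
the average of $|\cdot|$ over an interval with endpoint $a$ is at least $|a|/4$.
Thus
\[
(y-a)^2\lesssim\frac{\{h(y)-h(a)\}^2}{1+|h(a)|}.
\]
Since $\Phi(g_{(i)})\sim\mathrm{Beta}(i,n+1-i)$, the variable $h(g_{(i)})$ is
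distributed as the logarithm of a ratio of independent Gamma variables with shapes
$i$ and $n+1-i$. For $i\le n':=(n+1)/2$, its variance is at most
$2\sum_{l\ge i}l^{-2}\le4/i$, and its mean has absolute value
$\sum_{l=i}^{n-i}l^{-1}\ge\log(n'/i)$. Define $a_i$ by $h(a_i)=\E h(g_{(i)})$. By
symmetry,
\[
\E\|\sort(\bg)-\ba\|_2^2\lesssim\sum_{i\le n'}\frac1{i\{1+\log(n'/i)\}}
\le\sum_{0\le l\le\log n}\frac2{1+l}\lesssim\log\log n,
\]
where the terms are grouped by the integer part $l$ of $\log(n'/i)$.
\end{proof}

For an $n\times k$ matrix $\bY$ with columns $\bY_j$, put
\[
\zeta(\bY)=\Bigl(\frac1n\sum_{j=1}^k\|\sort(\bY_j)-\ba\|_2^2\Bigr)^{1/2}.
\]
If $\bY$ has full column rank, let $\bU(\bY)$ be the upper triangular matrix with
positive diagonal such that $\bU(\bY)^\top\bU(\bY)=\bY^\top\bY/n$. We call such a
$\bY$ \emph{$r$-typical for} a $k\times k$ matrix $\bT$ if
\[
\zeta(\bY)\le r\|\bT\|_\op\qquad\text{and}\qquad
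\|\bU(\bY)-\bT\|_\op\le r\|\bT\|_\op .
\]

\begin{lemma}[Gaussian samples are typical]\label{lem:typical}
Let $k\le n$ and $x>0$. Let $\bY$ have $n$ independent centred Gaussian rows whose
covariance is a positive definite $k\times k$ correlation matrix with root $\bT$.
With probability at least $1-3e^{-x}$, the matrix $\bY$ is $r$-typical for $\bT$,
where $r=C_0\sqrt{(k\log\log n+x)/n}$ and $C_0$ is absolute.
\end{lemma}

\begin{proof}
Write $\bY=\bG\bT$ with $\bG$ as in (F2). Sorting is $1$-Lipschitz in the Euclidean
norm, by the rearrangement inequality, so $\sqrt n\,\zeta(\bG\bT)$ is a
$\|\bT\|_\op$-Lipschitz function of $\bG$. Each column of $\bY$ is
$\Ncal_n(\bzero,\bI)$, so by Lemma~\ref{lem:sort} this function has mean
$\lesssim\sqrt{k\log\log n}$. As $\|\bT\|_\op\ge1$, (F1) gives the first inequality
with probability at least $1-e^{-x}$.

For the second, $\bU(\bY)-\bT=\{\bU(\bG)-\bI\}\bT$. By (F2) and (F1), the entries of
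$\sqrt n\{\bU(\bG)-\bI\}$ are independent and, once centred, have bounded
sub-Gaussian norm. Their means vanish off the diagonal. On the diagonal the means
are at most $k/\sqrt n\le\sqrt k$ in absolute value, because
$\sqrt{n-j}\le\E\chi_{n-j+1}\le\sqrt n$. By (F3),
$\sqrt n\|\bU(\bG)-\bI\|_\op\lesssim\sqrt k+\sqrt x$ with probability at least
$1-2e^{-x}$.
\end{proof}

The last lemma is deterministic. It assumes nothing about the spectrum of $\bT$.

\begin{lemma}[Equal ranks force close roots]\label{lem:compare}
Let $\bY$ and $\bY'$ have the same columnwise ranks, without ties, and be
$r$-typical for $\bT_0$ and $\bT$ respectively. If the singular values of $\bT_0$
lie in $[\sqrt\nu,\sqrt V]$ and $r\le\sqrt{\nu/V}/32$, then
$\|\bT-\bT_0\|_\op\le Kr$, where $K=64V/\sqrt\nu$.
\end{lemma}

\begin{proof}
Corresponding columns of $\bY$ and $\bY'$ are sorted by the same permutation, so
\begin{equation}\label{eq:close}
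\|\bY'-\bY\|_F/\sqrt n\le\zeta(\bY')+\zeta(\bY)\le r(\|\bT\|_\op+\|\bT_0\|_\op).
\end{equation}
Put $\bU=\bU(\bY)$, $\bU'=\bU(\bY')$ and
\[
\bA=\bU'\bU^{-1},\qquad \bW=\bY\bU^{-1}/\sqrt n,\qquad
\bW'=\bY'\bU^{-1}/\sqrt n,\qquad \eta=\|\bW'-\bW\|_F .
\]
We claim that $\|\bA-\bI\|_\op\le5\eta$. Let $\sigma_i$ be the singular values of
$\bA$, with orthonormal right singular vectors $\bw_i$. Since
$\bW'^\top\bW'=\bA^\top\bA$ and $\bW^\top\bW=\bI$,
\[
\sum_i(\sigma_i-1)^2=\sum_i\bigl(\|\bW'\bw_i\|_2-\|\bW\bw_i\|_2\bigr)^2\le\eta^2 .
\]
If $\eta>1/2$, then $\|\bA-\bI\|_\op\le2+\eta\le5\eta$. Otherwise all
$\sigma_i\ge1/2$. The matrix $\bA$ is triangular with positive diagonal, so
$\prod_iA_{ii}=\prod_i\sigma_i$. Using $A_{ii}\ge1+\log A_{ii}$, and then
$\log(1+y)\ge y-y^2$ for $y\ge-1/2$, we find
\[
\|\bA-\bI\|_F^2=\sum_i(\sigma_i^2-2A_{ii}+1)
\le\sum_i(\sigma_i^2-1-2\log\sigma_i)\le3\sum_i(\sigma_i-1)^2\le3\eta^2 .
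\]
This proves the claim.

Since $\|\bU-\bT_0\|_\op\le\sqrt\nu/2$, we have
$\|\bU\|_\op\|\bU^{-1}\|_\op\le3\sqrt{V/\nu}$. The claim therefore gives
\[
\|\bU'-\bU\|_\op\le5\eta\|\bU\|_\op\le15\sqrt{V/\nu}\,\|\bY'-\bY\|_F/\sqrt n .
\]
Combining this with~\eqref{eq:close} and typicality,
\begin{align*}
\|\bT-\bT_0\|_\op&\le\|\bT-\bU'\|_\op+\|\bU'-\bU\|_\op+\|\bU-\bT_0\|_\op\\
&\le16r\sqrt{V/\nu}\,\bigl(\|\bT\|_\op+\|\bT_0\|_\op\bigr)
\le16r\sqrt{V/\nu}\,\bigl(\|\bT-\bT_0\|_\op+2\sqrt V\bigr).
\end{align*}
The factor $16r\sqrt{V/\nu}$ is at most $1/2$, and rearranging gives the result.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Step 1: Few nodes matter.}
In case (a), put $m=\lceil2(c_1+1)t_n/(\gamma\log p)\rceil$ and
$k=\min(p,2m+2s_0)$. Lemma~\ref{lem:prior} gives
$\Pi(|S|\ge m)\le p^{-\gamma m/2}\le e^{-(c_1+1)t_n}$. In case (b), put $k=p$. In
both cases, outside a set of prior probability at most $e^{-(c_1+1)t_n}$, the
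endpoints of the edges in $S\cup S_0$ lie in a set of exactly $k$ nodes. Let
$J(\theta)$ be the first such set in lexicographic order.

In both cases $k\log p+t_n\lesssim n\rho_n^2=o(n)$, so $k\le n$. Take
$x=(c_1+1)t_n+k\log p$, and let $r$ be as in Lemma~\ref{lem:typical}. The inequality
$\log y\le y$ at $y=(\log n)/k$ gives $k\log\log n\le k\log p+\log n$. Hence
$r\lesssim\rho_n\to0$.

\emph{Step 2: Both latent samples are typical.}
Let $H$ be the event that $\bZ_J$ is $r$-typical for $(\bT_0)_{JJ}$ for every set $J$
of $k$ nodes containing the endpoints of the true edges. By
Lemma~\ref{lem:typical} and a union bound, $P_0(H^c)\le3p^ke^{-x}\le3e^{-t_n}$.

Let $E$ be the event that $J=J(\theta)$ does not exist, or that $\bZ'_J$ is not
$r$-typical for $\bT_{JJ}$. Step~1 and Lemma~\ref{lem:typical}, applied given
$\theta$, show that $Q(E)\le4e^{-(c_1+1)t_n}$. By Proposition~\ref{prop:lecam} and
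Lemma~\ref{lem:prior}, $\E_0\Pi(E\mid\bR)\le\delta_n+4e^{-t_n}$.

\emph{Step 3: Comparison.}
Under the posterior, $\bZ'$ has the same ranks as $\bZ$. If $H$ holds and $E$ does
not, Lemma~\ref{lem:compare} applies to $\bZ_J$ and $\bZ'_J$ with $J=J(\theta)$. As
$\bT$ and $\bT_0$ both agree with the identity outside $J\times J$, it gives
$\|\bT-\bT_0\|_\op\le Kr$. Therefore
\[
\E_0\,\Pi(\|\bT-\bT_0\|_\op>Kr\mid\bR)\le\delta_n+7e^{-t_n}\to0 .
\]
When $\|\bT-\bT_0\|_\op\le Kr\le\sqrt\nu/2$, the norms of $\bT$ and $\bT^{-1}$ are
bounded. Moreover $\bT^{-1}-\bT_0^{-1}=\bT^{-1}(\bT_0-\bT)\bT_0^{-1}$, and taking
the diagonal part does not increase the operator norm. By~\eqref{eq:root},
$d(\theta)\lesssim r\lesssim\rho_n$. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:false}}

\emph{Part (i).}
We have $\epsilon_n=o(\sqrt p)$, while $\bD_0$ and $\bOmega_0$ have bounded norms. For
large $n$, the first event therefore forces $D_{jj}\le\sqrt p$ for all $j$, and the
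second forces $1/D_{jj}\le\Omega_{jj}\le\sqrt p$ for all $j$. The $D_{jj}$ are
independent half-Cauchy variables, and so are their reciprocals. Each event thus has
prior probability at most $(1-c/\sqrt p)^p\le e^{-c\sqrt p}$, for a constant $c>0$.
By Proposition~\ref{prop:lecam} and Lemma~\ref{lem:prior}, its expected posterior
probability is at most $\delta_n+e^{c_1t_n-c\sqrt p}\to0$.

\emph{Part (ii).}
We shall choose integers $n_1<n_2<\cdots$ with $n_l\ge16l^4$, and set $p_n=2l$ for
$n_l\le n<n_{l+1}$. The infinite matrix is block diagonal with $2\times2$ blocks. The
$l$th block has correlation $\omega_l$, drawn independently and uniformly from
$[l/\sqrt{n_l},\,2l/\sqrt{n_l}]$. Then $\omega_l\le1/2$ and $s_0=l$, so the
assumptions hold for every realization. In dimension $p=2l$, define
\[
F_{l,n}=\bigl\{0<|\bar L_{p-1,p}|\le3l/\sqrt n\bigr\},\qquad
\psi_{l,n}(\bSigma)=\E_{\bSigma}\,\Pi(F_{l,n}\mid\bR),
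\]
where $\E_{\bSigma}$ refers to $n$ observations with latent correlation $\bSigma$. At
$n=n_l$ we have $(\bL_0)_{p-1,p}=-\omega_l$ and $\epsilon_n=o(l/\sqrt n)$. For large
$l$, the event $\|\bar\bL-\bL_0\|_\op\le M\epsilon_n$ is therefore contained in
$F_{l,n_l}$. It suffices to arrange that $\psi_{l,n_l}(\bSigma_0)\to0$.

Suppose that $n_1,\dots,n_{l-1}$ have been chosen, and let $\bSigma^-$ be $\bSigma_0$
with $\omega_l$ replaced by $0$. The graph formed by the first $l-1$ pairs has
positive prior probability, and given this graph the $l-1$ correlations have a
positive prior density on $(-1,1)^{l-1}$. So the law of $\bSigma^-$ is absolutely
continuous with respect to the prior law of $\bar\bSigma$. The prior mean of
$\psi_{l,n}(\bar\bSigma)$ is $\Pi(F_{l,n})$, which tends to $0$ as $n\to\infty$ with
$l$ fixed, because $F_{l,n}$ decreases to the empty set. Since $0\le\psi_{l,n}\le1$,
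it follows that $\E\psi_{l,n}(\bSigma^-)\to0$, the expectation being over
$\omega_1,\dots,\omega_{l-1}$. Choose $n_l$ so large that
$\E\psi_{l,n_l}(\bSigma^-)\le2^{-l}e^{-8l^2}$.

The likelihood ratio of $\bSigma_0$ to $\bSigma^-$, for $n_l$ latent observations, has
second moment $(1-\omega_l^2)^{-n_l}\le e^{8l^2}$ under $\bSigma^-$. By the
Cauchy--Schwarz inequality,
$\psi_{l,n_l}(\bSigma_0)^2\le e^{8l^2}\psi_{l,n_l}(\bSigma^-)$. Thus
$\E\sum_l\psi_{l,n_l}(\bSigma_0)^2\le1$, and almost every realization of
$(\omega_l)$ has the required property. \hfill$\Box$

% ====================================================================
\begin{thebibliography}{99}
\small

\bibitem[Bobkov and Ledoux(2019)]{bobkov2019}
Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order
statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.}
261(1259).

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
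Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration
Inequalities}. Oxford University Press.

\bibitem[Cao et~al.(2019)]{cao2019}
Cao, X., Khare, K. and Ghosh, M. (2019). Posterior graph selection and estimation
consistency for high-dimensional Bayesian DAG models. \emph{Ann. Statist.} 47,
319--348.

\bibitem[Castillo and van~der Vaart(2012)]{castillo2012}
Castillo, I. and van der Vaart, A. (2012). Needles and straw in a haystack:
posterior concentration for possibly sparse sequences. \emph{Ann. Statist.} 40,
2069--2101.

\bibitem[Edelman and Mascarenhas(1995)]{edelman1995}
Edelman, A. and Mascarenhas, W.~F. (1995). On Parlett's matrix norm inequality for
the Cholesky decomposition. \emph{Numer. Linear Algebra Appl.} 2, 243--250.

\bibitem[Ghosal and van~der Vaart(2007)]{ghosal2007}
Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior
distributions for noniid observations. \emph{Ann. Statist.} 35, 192--223.

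\bibitem[Hoff(2007)]{hoff2007}
Hoff, P.~D. (2007). Extending the rank likelihood for semiparametric copula
estimation. \emph{Ann. Appl. Stat.} 1, 265--283.

\bibitem[Karamikabir and Arashi(2026)]{karamikabir2026}
Karamikabir, H. and Arashi, M. (2026). Marginal-free nonlinear shrinkage of
normal-scores correlation matrices in high-dimensional nonparanormal models.
arXiv:2607.19825.

\bibitem[Kleijn(2016)]{kleijn2016}
Kleijn, B.~J.~K. (2016). On the frequentist validity of Bayesian limits.
arXiv:1611.08444.

\bibitem[Lee et~al.(2019)]{lee2019}
Lee, K., Lee, J. and Lin, L. (2019). Minimax posterior convergence rates and model
selection consistency in high-dimensional DAG models based on sparse Cholesky
factors. \emph{Ann. Statist.} 47, 3413--3437.

\bibitem[Lindley(1957)]{lindley1957}
Lindley, D.~V. (1957). A statistical paradox. \emph{Biometrika} 44, 187--192.

\bibitem[Liu et~al.(2009)]{liu2009}
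Liu, H., Lafferty, J. and Wasserman, L. (2009). The nonparanormal: semiparametric
estimation of high dimensional undirected graphs. \emph{J. Mach. Learn. Res.} 10,
2295--2328.

\bibitem[Muirhead(1982)]{muirhead1982}
Muirhead, R.~J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

\bibitem[Mulgrave and Ghosal(2018)]{mulgrave2018}
Mulgrave, J.~J. and Ghosal, S. (2018). Bayesian analysis of nonparanormal graphical
models using rank-likelihood. arXiv:1812.02884.

\bibitem[Murray et~al.(2013)]{murray2013}
Murray, J.~S., Dunson, D.~B., Carin, L. and Lucas, J.~E. (2013). Bayesian Gaussian
copula factor models for mixed data. \emph{J. Amer. Statist. Assoc.} 108, 656--665.

\bibitem[Nazari and Arashi(2026a)]{nazari2026a}
Nazari, S. and Arashi, M. (2026a). Semiparametric Bayesian structure learning of
nonparanormal directed acyclic graphs with local--global shrinkage.
arXiv:2609.13007.

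\bibitem[Nazari and Arashi(2026b)]{nazari2026b}
Nazari, S. and Arashi, M. (2026b). Nonparanormal Bayesian learning of directed
acyclic graphs under Gamma and inverse-Gamma innovation priors: closed-form scores
and informed sampling. arXiv:2609.13008.

\bibitem[Stewart(1977)]{stewart1977}
Stewart, G.~W. (1977). Perturbation bounds for the QR factorization of a matrix.
\emph{SIAM J. Numer. Anal.} 14, 509--518.

\bibitem[Sun(1991)]{sun1991}
Sun, J.-G. (1991). Perturbation bounds for the Cholesky and QR factorizations.
\emph{BIT} 31, 341--352.

\bibitem[Vershynin(2018)]{vershynin2018}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University
Press.

\bibitem[Zhao(2026)]{zhao2026}
Zhao, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score
correlation matrices. arXiv:2612.30003.

\end{thebibliography}
\end{document}
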